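\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}

\begin{document}

\title{Converting Tensor Networks into Quasiprobabilistic Bayesian Networks Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Becsi and Hoban showed that on a tree of bipartite sources, every distribution with the required independences has a quasiprobabilistic model whose latent variables are no larger than the bond dimensions of the distribution. We determine how far this theorem extends. For every directed acyclic graph on $n$ vertices and every positive nested Markov distribution, the possible latent sizes agree with the bond dimensions of the intrinsic kernels of the distribution, up to a factor $10^n$ that is independent of the alphabets. An exponential factor is unavoidable, even for binary variables on planar networks. We then characterise the families of networks with bipartite sources on which, as on trees, the bond dimension of a distribution bounds its latent sizes independently of the number of parties. They are exactly the families whose induced cycles have bounded length and whose two-connected blocks have bounded degree. On these families the bound is polynomial.
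\end{abstract}

\noindent\textbf{Keywords:} Quantum Causality, Quasiprobability Distributions, Tensor Networks, Nested Markov Model

\section{Introduction}

By Bell's theorem, some quantum correlations have no local hidden variable model. The obstruction is positivity: once the hidden variable may have negative probabilities, every non-signalling correlation has such a model \cite{AB,AS}. The Bell scenario is one example of a Bayesian network with latent nodes \cite{Fritz,HLP}. For a general directed acyclic graph (DAG) $\G$, the counterpart of the non-signalling set is the nested Markov model $\mathcal N(\G)$ \cite{TP,RERS}. Evans proved that it has the same dimension as the set of classical correlations \cite{Evans}.

Becsi and Hoban \cite{BH} introduced the quasi set $\W(\G)$ of distributions that have a model with signed probabilities, and conjectured that $\W(\G)=\mathcal N(\G)$. Their main theorem proves this when the observed nodes are the vertices of a tree and the latents are its edges. It also says how large the latents must be: a distribution in $\mathcal N(\G)$ has a model with given latent sizes exactly when it has a tensor network decomposition with those bond dimensions \cite[Theorem 14 and Corollary 14.1]{BH}. On a tree, then, a distribution with a small tensor network has a small causal explanation, however many parties and outcomes there are. For other graphs, the Carath\'eodory argument of \cite{RGW}, adapted in \cite{BH}, bounds the latents of an existing model by roughly the size of the whole probability table.

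A simple example shows that cycles change the picture. Place $c$ parties with outcomes $\pm1$ on a ring, with a source on each edge, and let
\begin{equation}\label{eq:ring}
p(x)=2^{-c}\Big(1+\frac1{2c}\sum_{j=1}^c\prod_{i\ne j}x_i\Big).
\end{equation}
This distribution has all the independences of the ring, and it has a tensor network of bond dimension $3$. We will see that in any quasiprobabilistic model of it, every source has at least $c-1$ states. The reason is that a tensor can relay information after its outcome has been summed out, whereas a normalised response function cannot.

\subsection{Contributions}

We extend the tree theorem in two ways. Both results concern each individual distribution, and neither bound depends on the observed alphabets.

\begin{itemize}
\item \emph{All DAGs.} Let $\W(\G;r)$ be the quasi set with latent sizes $r$. Let $\T(\G;r)$ consist of the distributions whose intrinsic kernels have bond dimensions $r$, each on its own subnetwork. For every DAG on $n$ vertices, including those in which latents have parents, Theorem~\ref{thm:general} gives
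\[
\W(\G;r)\subseteq\T(\G;r)\subseteq\W(\G;10^nr).
\]
The factor is optimal up to the base of the exponential (Proposition~\ref{prop:exp}).

\item \emph{Arbitrarily many parties.} On a family of networks with bipartite sources, the latent sizes are bounded by a function of the bond dimension alone if and only if the induced cycles have bounded length and the blocks have bounded degree. The function can then be taken to be a polynomial (Theorem~\ref{thm:large} and Corollary~\ref{cor:dichotomy}).
\end{itemize}

The closest earlier work is \cite{BH}, whose proof uses minimal decompositions on trees. Our proofs take a different route and borrow several ideas. Perturbing the uniform distribution along connected sets comes from Evans's tangent space argument \cite{Evans}. Coordinates indexed by connected or intrinsic sets appear in \cite{DR,ER}. Direct sums and rerouting of bonds are standard operations on tensor networks; see \cite{YL,RS} for background. Gathering a neighbourhood by local messages comes from distributed computing \cite{Linial}, and graphs of bounded degree without long induced cycles are known to be tree-like \cite{BT}. The random set system in Proposition~\ref{prop:exp} follows an idea of Katz \cite{Katz}.

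\subsection{Paper Structure}

Section~\ref{sec:models} sets up the graphical models. Section~\ref{sec:general} treats arbitrary DAGs, and Section~\ref{sec:large} treats bounds that are independent of the number of parties. Section~\ref{sec:conclusions} discusses what remains open. The main text gives the ideas of the proofs, and the appendices give them in full.

\section{Directed Graphical Models}\label{sec:models}

Let $\G$ be a DAG with observed vertices $V$ and latent vertices $L$, and put $n=|V|+|L|$. We write $\pa(v)$ and $\ch(v)$ for parents and children, and $\fa(v)=\{v\}\cup\pa(v)$. For sets of vertices we take unions. Each $v\in V$ has a finite alphabet $\X_v$ of size $d_v\ge2$, and $d_A=\prod_{v\in A}d_v$. We assume that every latent has an observed descendant, since the others can be deleted. Latents may have parents.

\begin{definition}[The Quasi Set with Bounded Latents]
An \emph{assignment} consists of finite sets $\X_l$ for $l\in L$, and real functions $f_v(x_v|x_{\pa(v)})$ with $\sum_{x_v}f_v=1$ for $v\in V\cup L$. It is a \emph{model} of a probability distribution $p$ if
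\[
p(x_V)=\sum_{x_L}\prod_{v\in V\cup L}f_v(x_v|x_{\pa(v)}).
\]
For a tuple $r=(r_l)_{l\in L}$ of positive integers, $\W(\G;r)$ is the set of distributions having a model with $|\X_l|\le r_l$ for all $l$. The union over $r$ is the quasi set $\W(\G)$ of \cite{BH}.
\end{definition}

The \emph{closure} $\bar R$ of $R\subseteq V$ is the smallest set that contains $R$ and all latent parents of its own members. Put $O(R)=V\cap\fa(\bar R)$. The \emph{head} $H(R)$ is the set of vertices of $R$ with no child in $\bar R$.

Join two vertices of $R$ if their closures intersect. The components of the resulting graph are the \emph{districts} of $R$, and $\D(R)$ denotes the set of districts. We call $R$ \emph{connected} if it has exactly one district. Distinct districts have disjoint closures. If $S$ is connected, then $\bar S$ is connected by arrows with latent tails.

The \emph{reachable} sets are obtained from $V$ by repeatedly passing to a district or deleting a vertex of the head. A connected reachable set is \emph{intrinsic}. These are the usual notions for the latent projection of $\G$ \cite{Evans,ER}.

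\begin{definition}[Nested System]
A \emph{nested system} is a family of real functions $q_R(x_{O(R)})$, indexed by the reachable sets, such that $q_\emptyset=1$ and
\begin{align}
q_R&=\prod_{D\in\D(R)}q_D,\tag{N1}\\
\sum_{x_h}q_R&=q_{R\setminus\{h\}}\qquad\text{for }h\in H(R).\tag{N2}
\end{align}
It is a nested system \emph{of} $p$ if $q_V=p$. The functions $q_S$ with $S$ intrinsic are its \emph{intrinsic kernels}.
\end{definition}

Conditions (N1) and (N2) are the two steps in the recursive definition of $\mathcal N(\G)$ \cite[Definition 3.1]{Evans}. For a strictly positive $p\in\mathcal N(\G)$, the kernel that this recursion gives for a set does not depend on how the set is reached \cite{ER,RERS}. We use this result in the following form: \emph{a strictly positive $p$ lies in $\mathcal N(\G)$ if and only if it has a nested system consisting of probability kernels.}

In a \emph{correlation scenario} every arrow goes from $L$ to $V$. There $\mathcal N(\G)$ is the set of distributions in which any two disjoint sets with no common latent parent are independent \cite{Fritz,BH}.

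\begin{proposition}\label{prop:nested}
Suppose that $p$ is strictly positive, or that $\G$ is a correlation scenario. Then $p$ has at most one nested system, and it has one if and only if $p\in\mathcal N(\G)$. In a correlation scenario the intrinsic kernels are the marginals on connected sets.
\end{proposition}

The proof is in Appendix~\ref{app:nested}. By a \emph{network} we mean a finite connected simple graph $\Gamma$ on $V$ with at least one edge. We identify it with the correlation scenario that has one latent for each edge.

\section{Quasiprobability and Tensor Networks on General DAGs}\label{sec:general}

A tensor network has the same shape as a latent variable model, but its factors need not be normalised.

\begin{definition}[Tensor Network Decomposition]
Let $S\subseteq V$ be connected. A function $F(x_{O(S)})$ \emph{decomposes over $S$ with bond dimensions $r$} if there are real functions $T_v$ such that
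\begin{equation}\label{eq:decomp}
F(x_{O(S)})=\sum_z\prod_{v\in\bar S}T_v\big(x_{\fa(v)\cap V},z_{\fa(v)\cap L}\big),
\end{equation}
where $z_l$ runs over $[r_l]=\{1,\dots,r_l\}$ for each $l\in\bar S\cap L$. We denote the set of these functions by $\T_S(r)$. The set $\T(\G;r)$ consists of the distributions that have a nested system with $q_S\in\T_S(r)$ for every intrinsic $S$.
\end{definition}

On a network the factor of each latent can be absorbed into a child. Then \eqref{eq:decomp} is an ordinary tensor network on the induced subgraph $\Gamma[S]$. Note that the definition requires no relation between the decompositions of different kernels.

\begin{theorem}[Latent Sizes and Bond Dimensions]\label{thm:general}
For every DAG $\G$ on $n$ vertices, all observed alphabets and every $r$,
\[
\W(\G;r)\subseteq\T(\G;r)\subseteq\W(\G;10^nr).
\]
Moreover, suppose that $Y\subseteq V\cup L$ meets the closure of every intrinsic set. Then the model in the second inclusion can be chosen with $f_v>0$ for all $v\notin Y$.
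\end{theorem}

The proof is in Appendix~\ref{app:general}. We expand the kernels around the uniform distribution, with one correction for each intrinsic set. Each correction inherits a decomposition from the kernels, and we arrange that its observed factors sum to zero. We then add these factors to uniform response functions. Auxiliary signs carried by the latents cancel every product of factors that does not assemble into whole corrections.

Taking $Y=V$ makes all latents classical. Now suppose $p>0$, and let $Y$ consist of $L$ and the observed vertices without latent parents. At such a vertex $f_v=q_{\{v\}}>0$, so all response functions are classical. Thus, for positive $p$, the exchange of negativity between latents and responses \cite{AS,BH} costs at most a factor $10^n$ in size.

Forgetting the sizes gives the conjecture of \cite{BH} in the following form.

\begin{corollary}
A distribution lies in $\W(\G)$ if and only if it has a nested system. Hence $\W(\G)$ and $\mathcal N(\G)$ have the same strictly positive members, and they are equal for correlation scenarios.
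\end{corollary}

\begin{proof}
A point mass has bond dimensions $1$. By Lemma~\ref{lem:sum}, every function of $x_{O(S)}$ therefore lies in $\T_S(r)$ for large $r$. Apply Theorem~\ref{thm:general} and Proposition~\ref{prop:nested}.
\end{proof}

The theorem pays an exponential factor for merging the decompositions of many kernels. This cost is necessary.

\begin{proposition}[The Exponential Factor]\label{prop:exp}
Let $\Gamma_m$ be the planar network formed by $m$ four-cycles that share one edge, so that $n=5m+3$. For all large $m$ there is a strictly positive distribution of binary variables in $\T(\Gamma_m;(20,\dots,20))$ such that in each of its models the shared latent has at least $1.03^m$ states.
\end{proposition}

We prove this in Appendix~\ref{app:exp}.

\section{Quasiprobability in Large Networks}\label{sec:large}

On a tree only the decomposition of $p$ itself is needed, and the number of parties plays no role. We now find all families of networks that share these two features.

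\begin{definition}[Conversion Cost]
For a network $\Gamma$ and an integer $r\ge1$, let $\Lambda_\Gamma(r)$ be the least $s$ with the following property. For all observed alphabets, every $p\in\mathcal N(\Gamma)$ that decomposes on $\Gamma$ with all bond dimensions at most $r$ has a model in which every latent has at most $s$ states.
\end{definition}

The theorem of Becsi and Hoban says that $\Lambda_\Gamma(r)=r$ for trees.

A \emph{block} of $\Gamma$ is a bridge or a maximal two-connected subgraph. Let $k(\Gamma)$ be the least $k$ such that
\begin{itemize}
\item every vertex has at most $k$ neighbours in any one block, and
\item every induced cycle has length at most $k$.
\end{itemize}
Trees, whatever their degrees, are the networks with $k(\Gamma)=1$.

\begin{theorem}[Conversion in Large Networks]\label{thm:large}
There is a function $\gamma$ such that every network $\Gamma$ satisfies
\[
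\Lambda_\Gamma(r)\le r^{\gamma(k(\Gamma))}\quad\text{for all }r,
\qquad\text{and}\qquad
\Lambda_\Gamma(3)\ge k(\Gamma)^{1/3}.
\]
The upper bound is achieved with uniformly distributed latents. If $\Gamma$ is not a tree, then also $\Lambda_\Gamma(r)\ge r^2$.
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
For a family $\mathcal F$ of networks, the following are equivalent:
\begin{enumerate}
\item $\sup_{\Gamma\in\mathcal F}\Lambda_\Gamma(r)$ is finite for every $r$;
\item $\sup_{\Gamma\in\mathcal F}k(\Gamma)$ is finite;
\item $\sup_{\Gamma\in\mathcal F}\Lambda_\Gamma(r)$ is bounded by a polynomial in $r$.
\end{enumerate}
The polynomial can be linear if and only if $\mathcal F$ consists of trees.
\end{corollary}

\begin{proof}
The lower bound at $r=3$ gives $1\Rightarrow2$, the upper bound gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. The last claim follows from the bound $r^2$ and the tree theorem of \cite{BH}.
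\end{proof}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. A model must produce the correlations of each connected set $C$ without help from the parties outside $C$. We therefore let the parties in $C$ host the tensors of all the others, and we reroute the bonds between hosts through $C$. The difficulty is that one response function has to serve every $C$. When $k(\Gamma)$ is bounded the routes are short, and each party can work out its role from a bounded amount of information on each of its edges.

\begin{example}
The $2\times m$ grid has $k\le4$, so its conversion cost is bounded by one polynomial for all $m$. If $C$ is the top row, each top vertex hosts the tensor below it, and each bottom bond is rerouted along the edge above it. The $3\times m$ grid with $m\ge3$ has an induced cycle of length $2m+2$. Its conversion cost is therefore unbounded in $m$, already at bond dimension $3$.
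\end{example}

\begin{remark}
The upper bound extends to connected correlation scenarios with larger sources, if distinct latents have distinct sets of children. Let $\Gamma$ join the vertices that share a latent, and put $k=k(\Gamma)$. The children of a latent form a clique with at most $k^2$ edges, and each edge is covered by at most $2^k$ latents. Copying each bond index along its clique gives a decomposition on $\Gamma$ with bond dimension $r^{2^k}$. Apply the theorem, and merge each resulting latent into an original latent that covers its edge. The exponent becomes $2^kk^2\gamma(k)$.
\end{remark}

\section{Conclusions and discussion}\label{sec:conclusions}

The correspondence between tensor networks and quasiprobabilistic models holds on every DAG once all intrinsic kernels are taken into account, and its worst-case cost is a factor $2^{\Theta(n)}$. For bipartite sources, long induced cycles and high degrees within blocks are the only obstructions to a bound that is independent of the number of parties.

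The results have limits. On trees the exact statement of \cite{BH} remains sharper than our bounds, and the exponent $\gamma(k)$ from our proof is very large. Outside correlation scenarios, the kernels of a distribution with zeros need not be unique. Theorem~\ref{thm:general} still applies to such distributions, but we do not claim that signed nested systems agree there with other definitions of $\mathcal N(\G)$.

It would be interesting to know which families of networks have conversion cost polynomial in the number of parties. It also remains to find the analogue of Corollary~\ref{cor:dichotomy} for multipartite sources and for DAGs with arrows between observed nodes.

\begin{thebibliography}{99}
\bibitem{AB} S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.} 13, 113036 (2011).
\bibitem{AS} S. W. Al-Safi and A. J. Short. Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. \emph{Phys. Rev. Lett.} 111, 170403 (2013).
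\bibitem{Fritz} T. Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.} 14, 103001 (2012).
\bibitem{HLP} J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.} 16, 113043 (2014).
\bibitem{TP} J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. \emph{Proc. UAI} (2002).
\bibitem{RERS} T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. \emph{Ann. Statist.} 51 (2023). arXiv:1701.06686.
\bibitem{Evans} R. J. Evans. Margins of discrete Bayesian networks. \emph{Ann. Statist.} 46 (2018). Numbering as in arXiv:1501.02103.
\bibitem{BH} P. Becsi and M. J. Hoban. Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372 (2026).
\bibitem{RGW} D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.} 18 (2018). arXiv:1709.00707.
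\bibitem{DR} M. Drton and T. S. Richardson. Binary models for marginal independence. \emph{J. R. Stat. Soc. B} 70 (2008).
\bibitem{ER} R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. \emph{Bernoulli} 25 (2019). arXiv:1511.06813.
\bibitem{YL} K. Ye and L.-H. Lim. Tensor network ranks. arXiv:1801.02662 (2018).
\bibitem{RS} E. Robeva and A. Seigal. Duality of graphical models and tensor networks. \emph{Inf. Inference} 8 (2019).
\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21 (1992).
\bibitem{BT} H. L. Bodlaender and D. M. Thilikos. Treewidth for graphs with small chordality. \emph{Discrete Appl. Math.} 79 (1997).
\bibitem{Katz} N. H. Katz. On the CNF-complexity of bipartite graphs containing no squares. \emph{Lith. Math. J.} 52 (2012).
\end{thebibliography}

\appendix

\section{Properties of Nested Systems}\label{app:nested}

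\begin{proof}[Proof of Proposition~\ref{prop:nested}]
In a correlation scenario $H(R)=R$, so every subset of $V$ is reachable. Condition (N2) forces $q_R$ to be the marginal of $p$ on $R$, and (N1) then states the required independences.

Now let $p>0$ have a nested system. We show that each $q_R$ is positive and determined by $p$, by induction on the number of steps needed to reach $R$. For the deletion of a head vertex this follows from (N2).

For the passage to a district, list $R$ in topological order as $v_1,\dots,v_m$, and put $R_i=\{v_1,\dots,v_i\}$. The last vertex of a set belongs to its head. Hence the sets $R_i$ and $D\cap R_i$, for $D\in\D(R)$, are reachable, and the $q_{R_i}$ are positive marginals of $q_R$. By (N1) we have $q_{R_i}=\prod_Dq_{D\cap R_i}$. Taking successive ratios gives
\[
q_D=\prod_{i:\,v_i\in D}\frac{q_{R_i}}{q_{R_{i-1}}},
\]
which completes the induction. Repeated use of (N2) gives $\sum_{x_R}q_R=1$. The system thus consists of probability kernels, and the result quoted in Section~\ref{sec:models} finishes the proof.
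\end{proof}

\begin{lemma}\label{lem:Q}
For any assignment, the functions
\[
Q_R=\sum_{x_{\bar R\cap L}}\ \prod_{v\in\bar R}f_v(x_v|x_{\pa(v)})
\]
form a nested system. The assignment is a model of $p$ exactly when $Q_V=p$.
\end{lemma}

\begin{proof}
The closures of the districts partition $\bar R$, and the factors indexed by $\bar D$ involve no latent outside $\bar D$. This gives (N1).

If $h\in H(R)$, then $x_h$ occurs only in $f_h$, which sums to one. The latents in $\bar R\setminus\overline{R\setminus\{h\}}$ have no children in $\overline{R\setminus\{h\}}$, so they can then be summed out in reverse topological order. This gives (N2). The last claim holds because $\bar V=V\cup L$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\subsection{Sums and Centred Decompositions}

Let $S$ be connected. We call the decomposition \eqref{eq:decomp} \emph{centred} if $\sum_{x_v}T_v=0$ for every $v\in S$. Let $\mathcal E_S$ be the space of functions $F(x_{O(S)})$ with $\sum_{x_h}F=0$ for every $h\in H(S)$.

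\begin{lemma}\label{lem:sum}
A linear combination of $m$ elements of $\T_S(r)$ lies in $\T_S(mr)$. If the given decompositions are centred, so is the resulting one.
\end{lemma}

\begin{proof}
Absorb each coefficient into a factor. If $\bar S$ contains no latent, then $S$ is a single vertex and the claim is trivial. Otherwise attach a tag in $[m]$ to every bond index. Let the new factor at $v$ be its factor in the $j$th decomposition if all tags in $\fa(v)\cap L$ equal $j$, and zero if these tags differ. Since $\bar S$ is connected by arrows with latent tails, all tags agree in every nonzero term.
\end{proof}

\begin{lemma}\label{lem:centre}
Every $F\in\mathcal E_S\cap\T_S(r)$ has a centred decomposition with bond dimensions $2^{|S|}r$.
\end{lemma}

\begin{proof}
For $h\in H(S)$, the variable $x_h$ occurs only in $T_h$. Subtracting $d_h^{-1}\sum_{x_h}T_h$ from $T_h$ changes $F$ by $d_h^{-1}\sum_{x_h}F=0$. So we may assume that these factors sum to zero.

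For every other $v\in S$, choose a child $c(v)\in\bar S$ and split $\X_v$ into two nonempty parts. Fix one part $P_v$ for each such $v$. First change $T_v$ at one value of $x_v$ outside $P_v$, so that $\sum_{x_v}T_v=0$. After all these changes, multiply $T_{c(v)}$ by $\one[x_v\in P_v]$ for each $v$. This multiplier does not involve $x_{c(v)}$, so the zero sums are preserved.

We obtain a centred decomposition of $F\prod_v\one[x_v\in P_v]$. Sum over the at most $2^{|S|}$ choices of parts, using Lemma~\ref{lem:sum}.
\end{proof}

Since point masses have bond dimensions $1$, the two lemmas show that every element of $\mathcal E_S$ has some centred decomposition.

\subsection{Building an Assignment}

Given functions $\kappa_S$ for the intrinsic sets $S$, put $\kappa_D=0$ for all other connected sets, and define
\begin{equation}\label{eq:Phi}
\Phi_R(\kappa)=\sum_{U\subseteq R}\frac1{d_{R\setminus U}}\prod_{D\in\D(U)}\kappa_D .
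\end{equation}

\begin{lemma}\label{lem:build}
Suppose that, for every intrinsic $S$, the function $\kappa_S$ has a centred decomposition $(T^S_v)$ with bond dimensions $r^S$. Then there is an assignment with $Q_R=\Phi_R(\kappa)$ for all reachable $R$, and with
\[
|\X_l|=2^{|\ch(l)|}\sum_{S\text{ intrinsic},\ l\in\bar S}r^S_l .
\]
If $Y$ meets the closure of every intrinsic set, we may take $f_v>0$ for all $v\notin Y$.
\end{lemma}

\begin{proof}
A state of the latent $l$ consists of an intrinsic set $S_l$ whose closure contains $l$, an index $z_l\in[r_l^{S_l}]$, and a sign $s_{l,c}=\pm1$ for each child $c$.

For $v\in\bar S$, let $\sigma_v^S$ be the product of the signs $s_{l,c}$ over the arrows $l\to c$ inside $\bar S$ that have a latent tail and are incident to $v$. Put $\omega_v=1$ for observed $v$ and $\omega_v=2^{-|\ch(v)|}$ for latent $v$. Define
\[
g_v^S=\omega_v\,\sigma_v^S\,T_v^S\prod_{l\in\fa(v)\cap L}\one[S_l=S],
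\qquad
f_v=\frac1{|\X_v|}+\sum_{S:\,v\in\bar S}g_v^S .
\]
For observed $v$ we have $\sum_{x_v}g_v^S=0$ because the decomposition is centred. A latent $v\in\bar S$ has a child in $\bar S$, so the sum over its signs vanishes. Thus every $f_v$ is normalised.

Expand the product in $Q_R$. A term either labels $v\in\bar R$ by a set $S$, by selecting $g_v^S$, or leaves $v$ unlabelled. Consider a term that survives the sum over the latents. A sign $s_{l,c}$ can occur only in the factors of $l$ and $c$, so it occurs in both or in neither.

Suppose $v$ has label $S$, and let $w\in\bar S$ be joined to $v$ by an arrow with a latent tail. The tail lies in $\bar R$, and the sign of this arrow occurs in $g_v^S$. So $w$ lies in $\bar R$ and is labelled. Its label is $S$, because both factors test the set stored at the tail. By connectivity, every vertex of $\bar S$ has label $S$.

The labels used are therefore intrinsic subsets of $R$ with disjoint closures. Equivalently, they are the districts of their union $U$. Conversely, each $U\subseteq R$ whose districts are intrinsic gives exactly one such labelling. In its term every sign occurs twice or not at all, and the sums over signs cancel the weights $\omega_l$. Each label $S$ contributes $\kappa_S$. Each unlabelled latent contributes $1$, and each unlabelled observed vertex contributes $1/d_v$. This proves $Q_R=\Phi_R(\kappa)$.

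For the last claim, choose $y_S\in Y\cap\bar S$ for each $S$. Multiply $T_v^S$ by $\varepsilon$ for $v\ne y_S$, and multiply $T^S_{y_S}$ by $\varepsilon^{1-|\bar S|}$. This leaves $\kappa_S$ unchanged. As $\varepsilon\to0$, every $f_v$ with $v\notin Y$ tends to the uniform distribution.
\end{proof}

\subsection{The Two Inclusions}

\noindent$\bullet$ $\W(\G;r)\subseteq\T(\G;r)$. This follows from Lemma~\ref{lem:Q}, because the formula for $Q_S$ is a decomposition over $S$.

\medskip
\noindent$\bullet$ $\T(\G;r)\subseteq\W(\G;10^nr)$. Let $(q_R)$ be a nested system of $p$ with $q_S\in\T_S(r)$ for every intrinsic $S$. By induction on $|S|$, define
\begin{equation}\label{eq:kappa}
\kappa_S=q_S-\sum_{U\subsetneq S}\frac1{d_{S\setminus U}}\prod_{D\in\D(U)}\kappa_D
\end{equation}
for intrinsic $S$. Then $\Phi_S(\kappa)=q_S$.

We first show by induction that $\kappa_S\in\mathcal E_S$. Let $\kappa'$ agree with $\kappa$ on sets with fewer than $|S|$ elements and vanish on all others. Its members have centred decompositions, so $\Phi(\kappa')$ is a nested system by Lemmas~\ref{lem:build} and~\ref{lem:Q}. We have $\kappa_S=q_S-\Phi_S(\kappa')$. For $h\in H(S)$, conditions (N2) and (N1) give
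\[
\sum_{x_h}\kappa_S=\prod_{D\in\D(S\setminus\{h\})}q_D-\prod_{D\in\D(S\setminus\{h\})}\Phi_D(\kappa')=0,
\]
since these districts are intrinsic and smaller than $S$.

Next we bound the bond dimensions. For a set $U$ whose districts are intrinsic, put $\pi_U=\prod_{D\in\D(U)}q_D$. If $U$ and $U'$ have disjoint closures, then $\pi_U\pi_{U'}=\pi_{U\cup U'}$. Induction in \eqref{eq:kappa} therefore shows that $\kappa_S$ is a linear combination, with constant coefficients, of the at most $2^{|S|}$ functions $\pi_U$ with $U\subseteq S$.

Each of these functions lies in $\T_S(r)$. Indeed, the closures of the districts of $U$ are disjoint, so we can use the given decompositions on them side by side. On the rest of $\bar S$ we take $T_v=1$ for observed $v$ and $T_l=\one[z_l=1]$ for latent $l$.

By Lemmas~\ref{lem:sum} and~\ref{lem:centre}, $\kappa_S$ has a centred decomposition with bond dimensions $4^{|S|}r$. Lemma~\ref{lem:build} now gives an assignment with
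\[
|\X_l|\le2^{|\ch(l)|}\sum_{S\subseteq V}4^{|S|}r_l=2^{|\ch(l)|}\,5^{|V|}r_l\le10^nr_l .
\]
It satisfies $Q_V=\prod_{D\in\D(V)}\Phi_D(\kappa)=\prod_{D\in\D(V)}q_D=p$. The claim about $Y$ is part of the same lemma. \qed

\section{Proof of the Upper Bound in Theorem \ref{thm:large}}\label{app:upper}

Fix a network $\Gamma$ and put $k=k(\Gamma)$. Let $p\in\mathcal N(\Gamma)$ have a decomposition
\[
p(x)=\sum_i\prod_{v\in V}T_v\big(x_v,(i_e)_{e\ni v}\big),\qquad i_e\in[r].
\]
If $r=1$, then $p$ is a product distribution and latents with one state suffice. So assume $r\ge2$.

\subsection{Reduction to Connected Sets}

For $U\subseteq V$, define
\[
\mu_U(x_U)=\E_p\prod_{v\in U}\Big(\one[X_v=x_v]-\frac1{d_v}\Big).
\]
Then $p=\sum_U\mu_U/d_{V\setminus U}$. By the independences of $p$, the function $\mu_U$ is the product of the $\mu_C$ over the components $C$ of $\Gamma[U]$. Put $T_v^\circ=\sum_{x_v}T_v$ and $T_v^\bullet=T_v-T_v^\circ/d_v$. Then
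\begin{equation}\label{eq:mu}
\mu_C=\sum_i\ \prod_{v\in C}T_v^\bullet\prod_{w\notin C}T_w^\circ .
\end{equation}

\begin{lemma}\label{lem:connected}
Suppose there are finite sets $I_e$ not containing $0$, and functions $A_v(x_v,(j_e)_{e\ni v})$ with $j_e\in I_e\cup\{0\}$ and $\sum_{x_v}A_v=0$, such that
\begin{equation}\label{eq:A}
\mu_C=\sum_j\prod_{v\in C}A_v\qquad\text{for every connected }C.
\end{equation}
Here $j_e$ runs over $I_e$ on the edges inside $C$, and $j_e=0$ on the edges leaving $C$. Then $p$ has a model in which the latent on $e$ is uniform on $|I_e|+2$ states.
\end{lemma}

\begin{proof}
For an edge $e=uv$, choose an orthonormal basis of the real functions on this uniform probability space, consisting of the constant $1$ and functions $\psi_j$ for $j\in I_e\cup\{0\}$. Put
\[
\phi^j_{u,e}=\phi^j_{v,e}=\psi_j\quad(j\in I_e),\qquad \phi^0_{u,e}=1+\psi_0,\qquad\phi^0_{v,e}=1-\psi_0 .
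\]
At either end, $\phi^j$ has mean $\one[j=0]$. The product $\phi^j_{u,e}\phi^{j'}_{v,e}$ has mean $\one[j=j'\ne0]$. Define the normalised responses
\[
f_v=\frac1{d_v}+g_v,\qquad g_v=\sum_jA_v(x_v,j)\prod_{e\ni v}\phi^{j_e}_{v,e}.
\]
By \eqref{eq:A}, the mean of $\prod_{v\in U}g_v$ is the product of the $\mu_C$ over the components of $\Gamma[U]$, which is $\mu_U$. Hence the mean of $\prod_vf_v$ is $p$.
\end{proof}

It remains to bring \eqref{eq:mu} into the form \eqref{eq:A}, with functions $A_v$ that do not depend on $C$.

\subsection{Hosts and Routes}

We use the following standard facts. Blocks are induced subgraphs, each edge lies in exactly one block, and each cycle lies within a block. A path between two vertices of a block stays in that block. Distances are measured in $\Gamma$.

\begin{lemma}\label{lem:detour}
Let $C$ be connected, and let $a,b\in C$ lie in a common block at distance at most $t$. Then a shortest path from $a$ to $b$ in $\Gamma[C]$ has length at most $k(k+1)(t+1)$.
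\end{lemma}

\begin{proof}
Let $P$ be this path, which is induced, and let $Q$ be a shortest path from $a$ to $b$ in $\Gamma$. Both lie in the common block. Mark the vertices of $P$ that lie on $Q$ or are adjacent to it. At most $(k+1)(t+1)$ vertices are marked, and they include $a$ and $b$.

Let $P'$ be the segment between two consecutive marked vertices, and suppose it has interior vertices. These have degree two in $\Gamma[P\cup Q]$. After they are deleted from this graph, the ends of $P'$ are still connected, by way of $Q$. A shortest such connection forms an induced cycle with $P'$. So every segment has length at most $k$.
\end{proof}

Let $C$ be connected. Write $N(C)$ for the set of vertices outside $C$ that have a neighbour in $C$. The components of $\Gamma$ after deleting $C\cup N(C)$ are the \emph{outer components}. For an outer component $F$, the set $N(F)$ is nonempty and contained in $N(C)$. We need two observations.

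\begin{itemize}
\item[(a)] Any two edges from a vertex $w\in N(C)$ to $C$ lie on a common cycle.
\item[(b)] Let $w,w'\in N(F)$ be distinct. Any edges $wy$, $wa$ and $w'a'$ with $y\in F$ and $a,a'\in C$ lie on a common cycle. The distance between $w$ and $w'$ is at most $k$.
\end{itemize}

The cycles exist because $C$ and $F$ are connected. For the distance bound, suppose $w$ and $w'$ are not adjacent. Take a shortest path between them with interior in $F$, and a shortest one with interior in $C$. These form an induced cycle, since no edge joins $F$ to $C$.

Fix total orders on the vertices and on the paths of $\Gamma$. Define the \emph{host} $h_C(w)\in C$ of a vertex $w$ by
\[
h_C(w)=\begin{cases}
w&\text{if }w\in C,\\
\text{the first neighbour of $w$ in $C$}&\text{if }w\in N(C),\\
h_C(\min N(F))&\text{if $w$ lies in the outer component $F$.}
\end{cases}
\]
An edge is \emph{split} if its ends have different hosts. A split edge has an end in $C\cup N(C)$, and that end is within distance one of its host.

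The two hosts of a split edge lie in the block of that edge, at distance at most $k+2$ from each other. There are four cases.
\begin{itemize}
\item If both ends lie in $C$, the claim is trivial.
\item If one end lies in $C$ and the other in $N(C)$, it follows from (a).
\item If both ends $w,w'$ lie in $N(C)$, the path $h_C(w),w,w',h_C(w')$ closes to a cycle through $C$.
\item If the edge joins $w\in N(F)$ to $F$, then $w\ne\min N(F)$, and the claim follows from (b).
\end{itemize}

The \emph{route} of a split edge is the first among the shortest paths in $\Gamma[C]$ between its hosts. It lies in the block of the edge. By Lemma~\ref{lem:detour}, its length is at most
\[
\ell=k(k+1)(k+3).
\]
Let $Y_e$ be the set of edges in the block of $e$ within distance $\ell+1$ of $e$. Whatever $C$ is, only edges in $Y_e$ can have a route that uses $e$.

Let $Z_v$ be the set of vertices that share a block with $v$ and are within distance $2\ell$ of $v$.

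\begin{lemma}[Locality]\label{lem:local}
Let $C$ and $C'$ be connected sets containing $v$, with $C\cap Z_v=C'\cap Z_v$. Then $h_C^{-1}(v)=h_{C'}^{-1}(v)$. The split edges whose routes contain $v$ are the same for $C$ and $C'$, and they have the same routes.
\end{lemma}

\begin{proof}
We first prove the following claim.

\smallskip
\noindent$(*)$ \emph{Let $a\in C\cap C'$ have a neighbour $w\notin C$, and let $B$ be the block of $aw$. Suppose $C$ and $C'$ agree on the vertices of $B$ within distance $k+2$ of $a$. Then $h_C$ and $h_{C'}$ agree at $w$, and on every outer component of $C$ adjacent to $w$.}
\smallskip

We have $w\notin C'$. By (a), all neighbours of $w$ in $C$ or in $C'$ lie in $B$. They are within distance two of $a$, so these two sets of neighbours are equal. Hence $w$ has the same host in both cases.

Let $F$ be an outer component of $C$ adjacent to $w$, and let $w'\in N(F)\setminus\{w\}$. By (b), $w'$ and its neighbours in $C$ lie in $B$, within distance $k+2$ of $a$. So $w'\notin C'$, and an edge of $B$ joins $w'$ to $C'$. By (a) again, $w'$ has the same neighbours in $C$ and in $C'$. Thus $N(F)\subseteq N(C')$, and the hosts agree on $N(F)$.

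The set $C'$ is connected, avoids $N(F)$ and contains $a\notin F$, so it avoids $F$. Therefore $F$ is also an outer component of $C'$, with the same host. This proves $(*)$.

A vertex other than $v$ that is hosted by $v$ is either a neighbour $w\notin C$ of $v$, or lies in an outer component adjacent to such a neighbour. Applying $(*)$ with $a=v$ gives $h_C^{-1}(v)\subseteq h_{C'}^{-1}(v)$. The reverse inclusion follows by symmetry.

Now let $f$ be split for $C$, with a route containing $v$, and let $B$ be the block of $f$. Then $v\in B$, and both hosts lie in $B$ within distance $\ell$ of $v$. In particular they belong to $C'$. An end of $f$ in $C$ is therefore its own host for $C'$ as well. For an end $w\in N(C)$, apply $(*)$ with $a=h_C(w)$, which is allowed since $\ell+k+2\le2\ell$. This also covers an end in an outer component. So the ends of $f$ have the same hosts for $C'$.

All paths of length at most $\ell$ between these hosts lie in $Z_v$. Hence $\Gamma[C]$ and $\Gamma[C']$ have the same shortest paths between them, and the routes agree. Exchanging $C$ and $C'$ completes the proof.
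\end{proof}

\subsection{The Local Tensors}

\noindent\emph{Idea:} part of each edge index tells the ends of the edge what $C$ looks like nearby, and the rest carries the rerouted bonds.

\medskip
Put $\rho=k(k+1)(2\ell+1)$. Let $C$ be connected, and let $e$ be an edge inside $C$ with block $B$. For an end $v$ of $e$ and $0\le s\le\rho$, let $\beta^s_{v,e}$ be the set of vertices reachable from $v$ in at most $s$ steps in $\Gamma[C\cap B]$. We call these sets the \emph{views} of $C$ on $e$. They satisfy
\begin{equation}\label{eq:views}
\beta^0_{v,e}=\{v\},\qquad\beta^s_{v,e}=\{v\}\cup\bigcup_{e'=vu}\beta^{s-1}_{u,e'},
\end{equation}
where $e'$ runs over the edges at $v$ that lie inside $C$ and in $B$. By Lemma~\ref{lem:detour},
\begin{equation}\label{eq:see}
C\cap Z_v=\{v\}\cup\Big(Z_v\cap\bigcup_e\beta^\rho_{v,e}\Big),
\end{equation}
where $e$ runs over all edges at $v$ inside $C$.

We now define $I_e$. One of its elements consists of
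\begin{itemize}
\item candidates for the $2(\rho+1)$ views on $e$, each a set of vertices in the block of $e$ within distance $\rho$ of $e$;
\item a register $i_{e,f}\in[r]$ for each $f\in Y_e$.
\end{itemize}
Degrees within a block are at most $k$, so the number of choices of candidates and the size of $Y_e$ are bounded in terms of $k$. Since $r\ge2$, there is a number $\gamma(k)$ with $|I_e|+2\le r^{\gamma(k)}$.

To define $A_v(x_v,j)$, call an edge $e\ni v$ \emph{open} if $j_e\ne0$. Set $A_v=0$ unless there is a connected set $C\ni v$ such that the open edges are exactly the edges at $v$ inside $C$, and the candidates on them are the views of $C$. If there is such a set, let
\[
A_v(x_v,j)=\sum_{(i_f)}\chi\cdot T_v^\bullet\prod_{w\in h_C^{-1}(v)\setminus\{v\}}T_w^\circ .
\]
The sum is over the bond indices of all edges $f$ with an end in $h_C^{-1}(v)$. The factor $\chi$ is the indicator of the following conditions on the registers of the open edges:
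\begin{itemize}
\item $i_{e,f}=i_f$ if the route of $f$ ends at $v$ with the edge $e$;
\item $i_{e,f}=i_{e',f}$ if the route of $f$ passes through $v$ along $e$ and $e'$;
\item $i_{e,f}=1$ if $f$ is not split, or if its route does not use $e$.
\end{itemize}
By \eqref{eq:see} and Lemma~\ref{lem:local}, this value does not depend on the choice of $C$. Also $\sum_{x_v}A_v=0$, because $\sum_{x_v}T_v^\bullet=0$.

It remains to check \eqref{eq:A}. Fix a connected set $C$. In a nonzero term the candidates satisfy \eqref{eq:views} at every vertex of $C$. By induction on $s$, they are the views of $C$. So exactly one choice of candidates contributes, and every $A_v$ can be evaluated using $C$ itself.

Each tensor in \eqref{eq:mu} then occurs exactly once, at its host. The index of an unsplit edge is summed at the common host of its ends. The index of a split edge is summed at both hosts, and the registers along its route force the two copies to agree. All other registers are fixed. The right-hand side of \eqref{eq:A} is therefore \eqref{eq:mu}, and Lemma~\ref{lem:connected} completes the proof. \qed

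\section{Proofs of the Lower Bounds}\label{app:lower}

All the lower bounds use the following observation.

\begin{lemma}\label{lem:rank}
Fix a model of $p$ on a network, and an edge $e$ whose latent has $s$ states. To each set $A\subseteq V$ and function $\varphi(x_A)$ one can attach vectors $a_{A,\varphi},b_{A,\varphi}\in\mathbb R^s$ with the following property. Whenever $A$ and $B$ are disjoint and no edge other than $e$ joins them,
\[
\E_p[\varphi(X_A)\psi(X_B)]=\langle a_{A,\varphi},b_{B,\psi}\rangle .
\]
\end{lemma}

\begin{proof}
Multiply $\varphi$ by the responses of the vertices of $A$, and by the weights of the latents other than $e$ that are incident to $A$. Sum over $x_A$ and these latents to obtain $a_{A,\varphi}(x_e)$. Put $b_{A,\varphi}(x_e)=f_e(x_e)a_{A,\varphi}(x_e)$. The formula follows on summing out the vertices outside $A\cup B$, since $A$ and $B$ share no latent other than $e$.
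\end{proof}

\subsection{The Lower Bounds in Theorem \ref{thm:large}}

In each example, the vertices that are not mentioned carry independent uniform bits.

\medskip
\noindent$\bullet$ \emph{Any cycle.} Let $e=uv$ lie on a cycle, and let $r\ge2$. Let $X_u=X_v$ be uniform on $[r]^2$. This distribution lies in $\mathcal N(\Gamma)$. It has bond dimension $r$, since we can send one coordinate along $e$ and the other around the cycle. Its marginal on $\{u,v\}$ has rank $r^2$, so Lemma~\ref{lem:rank} gives $\Lambda_\Gamma(r)\ge r^2$.

\medskip
\noindent$\bullet$ \emph{An induced cycle of length $c$.} Number its vertices $1,\dots,c$ and use the distribution \eqref{eq:ring}. Two disjoint non-adjacent sets that both meet the cycle miss at least two of its vertices, so their joint marginal is uniform. Hence $p\in\mathcal N(\Gamma)$. The sum in \eqref{eq:ring} has bond dimension $2$ along the path $1,\dots,c$, with the index recording whether $j$ has been passed. So $p$ has bond dimension at most $3$.

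Let $e$ join $c$ and $1$. For $1\le i\le c-1$, let $a_i$ be the vector $a$ of Lemma~\ref{lem:rank} for the product of the first $i$ variables. For $0\le j\le c-2$, let $b_j$ be the vector $b$ for the product of the last $j$ variables. The lemma applies when $i+j\le c-1$. It gives $\langle a_i,b_j\rangle=0$ if $i+j<c-1$, and $\langle a_i,b_j\rangle=1/(2c)$ if $i+j=c-1$. After reversing its columns, the matrix $(\langle a_i,b_j\rangle)$ is triangular with nonzero diagonal. Thus $e$ has at least $c-1$ states, and $\Lambda_\Gamma(3)\ge c-1\ge c^{1/3}$.

\medskip
\noindent$\bullet$ \emph{A vertex $u$ with $\Delta\ge2$ neighbours in a block $B$.} We first find an induced path $P$, an edge $e$ of $P$, and at least $\frac13\log_2\Delta$ edge-disjoint paths in $\Gamma$ that join the two components of $P-e$.

The graph $B-u$ is connected. Take a breadth-first spanning tree of it. Attach a new leaf to each neighbour $w$ of $u$ in $B$, representing the edge $wu$, and keep only the paths from the root to these $\Delta$ leaves. Walk down from the root, always to a child whose subtree contains the most leaves. If the non-leaf vertices visited have $n_1,n_2,\dots$ children, then
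\[
\Delta\le\prod_in_i\le2^m,\qquad m=\sum_i(n_i-1).
\]
Let $P$ be the walk without its final leaf. It is a shortest path in $B-u$, so it is induced in $\Gamma$. The $m$ branches not taken give $m$ edge-disjoint paths from $P$ to $u$.

If at least $m/3$ of these paths start at one vertex $w$, replace $P$ by a shortest path from $w$ to $u$, and let $e$ be any edge of it. Otherwise take the shortest initial segment of $P$ at which at least $m/3$ of them start. Fewer than $2m/3$ start there. Let $e$ be the next edge of $P$, and join paths from its two sides in pairs at $u$. In both cases we obtain $t\ge m/3$ paths of the required kind.

Give each $v\in P$ a sign $s_v$. For the $i$th path, give an additional bit $y_i$ to its end on the first side of $e$, and a bit $y_i'$ to its other end. Let
\[
p\ \propto\ 1+\frac12\prod_{v\in P}s_v\prod_{i=1}^t\one[y_i=y_i'] .
\]
Every marginal that omits a vertex of $P$ is uniform. If two disjoint non-adjacent sets cover $P$, then one of them contains $P$, and the other is independent of it. So $p\in\mathcal N(\Gamma)$. The paths are edge-disjoint, so the second term has bond dimension at most $2$, and $p$ has bond dimension at most $3$.

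The matrix with entries
\[
\E_p\Big[\one[y=\eta]\,\one[y'=\eta']\prod_{v\in P}s_v\Big],\qquad\eta,\eta'\in\{0,1\}^t,
\]
is a nonzero multiple of the identity. Lemma~\ref{lem:rank}, applied to the two components of $P-e$, gives $\Lambda_\Gamma(3)\ge2^t\ge\Delta^{1/3}$.

\medskip
If $k(\Gamma)\ge2$, then $k(\Gamma)$ is the length of an induced cycle or a degree within a block. Hence $\Lambda_\Gamma(3)\ge k(\Gamma)^{1/3}$. For $k(\Gamma)=1$ this is trivial. \qed

\subsection{Proof of Proposition \ref{prop:exp}}\label{app:exp}

\noindent\emph{Idea:} the shared latent must factorise a partially specified matrix that has many specified entries, while all its fully specified submatrices have small rank.

\medskip
Let $M=\lfloor1.1^m\rfloor$. Draw two independent lists $\mathcal A$ and $\mathcal B$, each of $M$ independent random subsets of $[m]$. Each element is included independently with probability $1/4$. Call the outcome \emph{good} if neither list has repetitions and no set of size at most $m/2$ contains $20$ members of one list.

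A given set of size at most $m/2$ contains $20$ members of a given list with probability at most $(M(3/4)^{m/2})^{20}\le0.4^m$. A given list has a repetition with probability at most $M^2(5/8)^m\le0.8^m$. So the outcome is good with probability at least $1-4\cdot0.8^m$.

Let $Z\le M^2$ be the number of disjoint pairs $(A,B)\in\mathcal A\times\mathcal B$. Its mean is $M^2(15/16)^m$, and the outcomes that are not good contribute at most $4M^2\,0.8^m$ to this mean. For large $m$ we can therefore fix a good outcome with
\[
Z\ge\tfrac12M^2(15/16)^m .
\]

The network $\Gamma_m$ consists of an edge $uv$ and paths $u,u_i,v_i,v$ for $i\in[m]$. All variables take the values $\pm1$. For $\theta\in\mathbb R^Z$ with $\sum|\theta_{A,B}|<1$, define the strictly positive distribution
\[
p_\theta=2^{-|V|}\Big(1+\sum_{(A,B)}\theta_{A,B}\,x_ux_v\prod_{i\in A}x_{u_i}\prod_{i\in B}x_{v_i}\Big),
\]
where the sum is over the disjoint pairs. Every nonempty set of variables whose product has nonzero mean is connected and contains $u$. So the means of products factorise over disjoint non-adjacent sets, and $p_\theta\in\mathcal N(\Gamma_m)$.

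\medskip
\noindent$\bullet$ \emph{The marginals have bond dimension at most $20$.} Let $S$ be connected. The marginal on $S$ is uniform unless $u,v\in S$, so assume both belong to $S$. Put
\[
J=\{i:u_i,v_i\in S\},\qquad J_u=\{i:u_i\in S,\ v_i\notin S\},\qquad J_v=\{i:u_i\notin S,\ v_i\in S\}.
\]
Group the terms that survive in the marginal by the set $K=A\cap J$. For fixed $K$ they fill a whole submatrix of $\theta$. Its rows are the $A\in\mathcal A$ with $K\subseteq A\subseteq K\cup J_u$. Its columns are the $B\in\mathcal B$ with $B\subseteq(J\setminus K)\cup J_v$.

The sets $K\cup J_u$ and $(J\setminus K)\cup J_v$ are disjoint, so one of them has size at most $m/2$. The submatrix thus has at most $19$ rows or at most $19$ columns. On it we can write $\theta_{A,B}=\sum_{t=1}^{19}\alpha_{K,t}(A)\beta_{K,t}(B)$, and we extend $\alpha_{K,t}$ and $\beta_{K,t}$ by zero to all other sets.

Let the edge $uv$ carry $t$. For $i\in J$, copy the bit $\one[i\in K]$ along the path $u,u_i,v_i,v$. Let each edge $uu_i$ inside $S$ also carry $\one[i\in A]$, and let each edge $vv_i$ inside $S$ also carry $\one[i\in B]$. The factors at $u$ and $v$ are $x_u\alpha_{K,t}(A)$ and $x_v\beta_{K,t}(B)$. The vertex $u_i$ contributes $x_{u_i}$ when $i\in A$, and $v_i$ contributes $x_{v_i}$ when $i\in B$. This decomposes the sum with bond dimensions at most $19$, and the constant term adds one.

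\medskip
\noindent$\bullet$ \emph{The shared latent is large.} For disjoint $A$ and $B$, the only edge between $\{u\}\cup\{u_i:i\in A\}$ and $\{v\}\cup\{v_i:i\in B\}$ is $uv$. Suppose the latent on $uv$ has $s$ states. Lemma~\ref{lem:rank} gives $2M$ vectors in $\mathbb R^s$ with $\theta_{A,B}=\langle a_A,b_B\rangle$ for all disjoint pairs. The vectors $\theta$ of this form make up a polynomial image of $\mathbb R^{2Ms}$, which has measure zero if $2Ms<Z$.

Choose $\theta$ outside these finitely many null sets. Then for large $m$, every model of $p_\theta$ has
\[
s\ge\frac Z{2M}\ge\frac M4\Big(\frac{15}{16}\Big)^m\ge1.03^m,
\]
because $1.1\cdot15/16>1.03$. \qed

\end{document}
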